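# How Many Candidates Does a Min-Knapsack Heuristic Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The greedy heuristics of Csirik, Frenk, Labbé and Zhang for the 0-1 min-knapsack problem build a list of candidate solutions from the sizes, the demand and the *order* of the relative costs, and return the cheapest. We ask how long such a list must be, in the worst case over $n$ items, to guarantee a fixed ratio $\rho$. For $\rho\ge2$ the answer is $n$. For $k\ge2$ and $2^k/(2^k-1)<\rho<2^{k-1}/(2^{k-1}-1)$ it is $\Theta(n^k)$. The exponent for ratio $1+\varepsilon$ therefore grows like $\log_2(1/\varepsilon)$, whereas partial enumeration gives $1/\varepsilon$. We also give an $O(n^2)$ heuristic with ratio $4/3$, which no list of length $o(n^3)$ can improve.

## 1 Introduction

In the min-knapsack problem we are given items $1,\dots,n$ with positive integer sizes $a_j$ and positive costs $c_j$, and a positive integer demand $M\le\sum_j a_j$. Write $a(X)$ and $c(X)$ for the total size and cost of a set $X$. The set is *feasible* if $a(X)\ge M$, and we seek a feasible set of minimum cost $OPT$.

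Csirik, Frenk, Labbé and Zhang [4] analysed a greedy heuristic $GR$ of Gens and Levner [6]. It has at most $n$ candidates and ratio 2. Their refinement $IGR$ has $O(n^2)$ candidates and guarantees ratio $3/2$. They suggested continuing by partial enumeration, as in Sahni [10]. Enumerating all sets of at most $k-1$ items guarantees $1+1/k$ with $O(n^k)$ candidates.

All these heuristics first sort the items so that the relative costs $r_j=c_j/a_j$ satisfy
$$r_1\le r_2\le\dots\le r_n.$$
They then ignore the costs until the final comparison. One list therefore serves every cost vector with this order, and can be prepared before the prices are known. It is natural to ask how short it can be.

Call the sequence of sizes together with $M$ an *instance*, and call a cost vector *consistent* if it has the above order. A *$\rho$-list* is a family of feasible sets that contains, for every consistent cost vector, a set of cost at most $\rho\cdot OPT$. Let $N(n,\rho)$ be the least number such that every instance with at most $n$ items has a $\rho$-list of at most that length. Put
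$$\rho_k=\frac{2^k}{2^k-1},\qquad\text{so that}\quad \rho_1=2,\quad\rho_2=\tfrac43,\quad\rho_3=\tfrac87,\ \dots$$

**Theorem.** *Let $\rho>1$ be fixed.*

*(a) If $\rho\ge2$, then $N(n,\rho)=n$.*

*(b) If $4/3\le\rho<2$, then $N(n,\rho)=\Theta(n^2)$.*

*(c) If $k\ge3$ and $\rho_k<\rho<\rho_{k-1}$, then $N(n,\rho)=\Theta(n^k)$.*

*Lists meeting these upper bounds can be generated in polynomial time.*

Thus $GR$ has the best ratio possible with $o(n^2)$ candidates. Beyond it, the best error with $O(n^k)$ candidates decreases exponentially in $k$. At the points $\rho=\rho_k$ with $k\ge3$ we obtain only the bounds $\Omega(n^k)$ and $O(n^{k+1})$.

A $\rho$-list is a *portfolio* in the sense of Gupta, Moondra and Singh [7], who study families of norms. For ordered norms, a rounding argument of Chakrabarty and Swamy [3] gives $(1+\varepsilon)$-portfolios of size $n^{O(1/\varepsilon)}$. A $\rho$-list is also an approximation set for a problem with $n$ cost parameters. The general bounds for such sets [8] are polynomial for a fixed number of parameters, and exponential size can be necessary otherwise [9]. Schäfer et al. [11] study exact efficient solutions when the profits themselves are ordinal. Fully polynomial approximation schemes, such as [1], use the numerical costs and so do not provide $\rho$-lists. We know of no earlier lower bound on $N(n,\rho)$, and of no earlier upper bound with an exponent sublinear in $1/\varepsilon$.

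Section 2 describes the heuristics. In Section 3 we prove the bound $4/3$, then the lower bounds, and finally the general upper bound. The last proof adapts the pigeonhole exchange that Eisenbrand and Shmonin [5] used to find integer solutions of small support.

## 2 The Heuristics

We write $X_{<j}$ and $X_{\ge j}$ for the items of $X$ before $j$ and from $j$ onwards. The basic scan starts from a *seed* $F$.

**Algorithm $GR(F)$**

*Step 1.* If $F$ is feasible, output $F$ and stop. Otherwise set $S=F$.

*Step 2.* Examine the items $j\notin F$ in order. If $S\cup\{j\}$ is feasible, call $j$ *big* and output $S\cup\{j\}$ as the *candidate of $j$*. Otherwise call $j$ *small* and add it to $S$.

The heuristic $GR$ of [4] is $GR(\emptyset)$, and $IGR$ adds the runs $GR(\{j\})$ for big $j$. Our refinement also uses pairs of items that are neighbours in size.

**Algorithm $NGR$**

*Step 1.* Run $GR(\emptyset)$, and run $GR(\{j\})$ for every $j$.

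*Step 2.* For every $j$, consider the items before $j$ that are big in $GR(\{j\})$. Let $j^-$ be the largest of them with size at most $a_j$, and $j^+$ the smallest with size greater than $a_j$. Break ties in favour of the earlier item.

*Step 3.* Run $GR(\{j,j^-\})$ and $GR(\{j,j^+\})$ whenever these items exist.

There are at most $3n^2$ candidates, and the cheapest can be found in time $O(n^2)$.

For smaller ratios we generate the list with a *decoder of order $k$*. This is a polynomial-time procedure that receives the instance and a tuple of at most $k-1$ items. It may use two further operations, each a bounded number of times.

- A *guess* chooses one of a bounded number of alternatives.
- A *probe* refers to a hidden integer power of two, $\Delta$. The decoder supplies a number $\tau$ that it has computed and a number $\gamma$ from a fixed finite set. It learns the sign of $a_i-\tau-\gamma\Delta$ for every $i$.

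The decoder has no other access to $\Delta$ and none to the costs. Its list consists of all feasible outputs, over all tuples, guesses and values of $\Delta$. The decoder we need is constructed in Lemma 5.

## 3 Results

The first lemma is the estimate underlying [4, Lemma 1], stated for an arbitrary seed.

**Lemma 1** *Let $X$ be feasible and $F\subset X$ infeasible. If no item of $X$ before $j$ is big in $GR(F)$, then every set $S$ held up to and including the treatment of $j$ satisfies*
$$c(S)\le c(F\cup X_{<j})+r_j\,a((X\setminus F)_{\ge j})\le c(X).\tag{1}$$
*Some item of $X$ is big, and the candidate of the first such item $t$ costs at most $c(X)+c_t$.*

**Proof.** It suffices to consider the set $S$ held just after $j$. It contains $F\cup X_{<j}$ and is infeasible. Its other items therefore have total size less than $a((X\setminus F)_{\ge j})$, and their relative costs are at most $r_j$. This gives (1). If no item of $X$ were big, the final $S$ would contain $X$ and be feasible. The last claim follows from (1) with $j=t$. ∎

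**Lemma 2** *The candidates of $NGR$ form a $4/3$-list.*

**Proof.** Let $X$ be optimal, scale so that $c(X)=1$, and suppose that all candidates cost more than $4/3$. In particular, no single item of $X$ is feasible. Lemma 1 with $F=\emptyset$ gives an item of $X$ costing more than $1/3$. Using this item as the seed gives a second one. Call them $u<v$, and put
$$W=X\setminus\{u,v\},\qquad w=c(W)=1-c_u-c_v<1/3.$$

We first show that
$$r_ua_v>1/3.\tag{2}$$
Compare $GR(\emptyset)$ and $GR(\{v\})$. In both runs the first big item of $X$ costs more than $1/3$, so it does not precede $u$. In the second run it is $u$. If the runs classified the items $1,\dots,u$ alike, the candidate of $u$ in the first run would cost at most $1+c_u-c_v<4/3$.

Hence there is a first item $q\le u$ that they classify differently. It is small in the first run and big in the second. Its candidate is $S\cup\{v\}$, where $S$ is the set held by the first run just after $q$. By (1) with $j=u$, we have $c(S)\le1-c_v+r_ua_v$. This proves (2).

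Let $g$ be the larger of $u,v$ in size, with $g=v$ in case of a tie. Among the items of $\{1,\dots,v\}\setminus(W\cup\{g\})$ with size at most $a_g$, let $h$ be a largest one. Then $a_h\ge\min(a_u,a_v)$, so $X'=W\cup\{g,h\}$ is feasible. Moreover,
$$c(X')+w<4/3.\tag{3}$$
Indeed, if $g=v$, the left side is at most $2c_v+2w=2-2c_u$. If $g=u$, then (2) gives $c_h\le r_va_u<3c_uc_v$, and the left side is less than
$$c_u+3c_uc_v+2w=\tfrac43-(2-3c_u)(c_v-\tfrac13).$$

Write $\{g,h\}=\{i,j\}$ with $i<j$. By (3), $\{j\}$ is infeasible. By (3) and Lemma 1, the first big item of $X'$ in $GR(\{j\})$ costs more than $w$. Hence this item is $i$, and $c_i>w$. Let $i^*=j^-$ if $a_i\le a_j$, and $i^*=j^+$ otherwise. Its size lies in $[a_h,a_g]$.

We claim that $i^*\notin W$. Otherwise $i^*$ is a big item of $X'$, so it comes after $i$, and $w\ge c_{i^*}\ge r_ia_h$. If $i=h$, this contradicts $c_i>w$. If $i=g$, then $g=u$ because $i<j\le v$, and it contradicts (2).

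By the choice of $h$, the size of $i^*$ is therefore not strictly between $a_h$ and $a_g$, and it can equal $a_g$ only if $i^*=g$ or $a_h=a_g$. The definitions of $j^-$ and $j^+$ now give $a_{i^*}=a_i$, and the tie rule gives $i^*\le i$. Thus $W\cup\{i^*,j\}$ is feasible and costs at most $c(X')$. Either the seed $\{i^*,j\}$ is itself feasible or Lemma 1 applies to it. In both cases its run has a candidate of cost at most $c(X')+w$, contrary to (3). ∎

The next lemma shows that the ratios 2 and $4/3$ cannot be improved without a further factor $n$ in the length of the list.

**Lemma 3** *Let $k\ge0$, $m\ge1$ and $\delta>0$. There is an instance with $(2k+1)m$ items and $m^{k+1}$ distinct feasible sets $X$ with the following property. For each $X$ there are consistent rational costs under which $c(X)\le2^k-1+\delta$ and every other feasible set costs at least $2^k$.*

**Proof.** For $k=0$, take an integer $K\ge1/\delta$, demand 1, and sizes $a_i=K^{m-i}$. For $X=\{l\}$, put $r_i=1/(Ka_l)$ if $i\le l$ and $r_i=1$ otherwise. Item $l$ costs $1/K$, and every other item costs at least 1.

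Now take an instance for $k$ and $\delta/2$, with demand $M$ and total size $A$, and put $U=2^k$. Choose an integer $\eta>A$ such that $\eta r_1\ge2U$ for each of its $m^{k+1}$ cost vectors. Choose an integer $L\ge\max(\eta,4Um\eta/\delta)$. In front of the old items place $m$ *main items* of sizes $L+\eta,\dots,L+m\eta$, followed by $m$ *grains* of size $\eta$. The new demand is $L+m\eta+M$.

For an old set $X$ and $1\le i\le m$, let $X'$ consist of main item $i$, the first $m-i$ grains, and $X$. Keep the old costs belonging to $X$, and give the new items the relative costs

- $U/L$ for the first $i$ main items;
- $2U/L$ for the other main items and the first $m-i$ grains;
- the old value $r_1$ for the remaining grains.

These costs are consistent, $X'$ is feasible, and
$$c(X')\le U+2Um\eta/L+(U-1+\delta/2)\le2U-1+\delta.$$

Let $Y$ be feasible with $c(Y)<2U$. It must contain a main item, and each main item costs more than $U$. So it contains exactly one, say $i'$. Its cost also forces $i'\le i$ and excludes all but the first $m-i$ grains. If $i'<i$, or if one of these grains is missing, the old items would have to supply a size greater than $\eta>A$. Hence $Y$ agrees with $X'$ on the new items. Its old part is feasible for the old instance and costs less than $U$, so it is $X$. ∎

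When $\rho(2^k-1+\delta)<2^k$, a $\rho$-list must contain all these sets. Consequently $N(n,\rho)\ge n$ for every $\rho$, and for $k\ge1$,
$$N(n,\rho)\ge\left\lfloor\frac{n}{2k+1}\right\rfloor^{k+1}\qquad\text{if }\rho<\rho_k.\tag{4}$$

We turn to the matching upper bound. First we show that the hidden number $\Delta$ contributes only a factor $O(n)$, however large the sizes are.

**Lemma 4** *A decoder of order $k$ has $O(n^k)$ distinct outputs.*

**Proof.** The positive differences between $z$ real numbers meet at most $4z$ of the intervals $[2^i,2^{i+1})$. Linear bounds of this kind are well known (compare [2]), and here is a direct argument. If a difference lies in $[2^i,2^{i+1})$, then the gaps $g$ between consecutive numbers satisfy $\sum_{g<2^{i+1}}g/2^i\ge1$. When we sum over $i$, each gap contributes at most 4.

There are $O(n^{k-1})$ choices of the tuple and the guesses. Fix one. We show by induction on the number of probes that the powers of two split into $O(n)$ intervals, on each of which all answers so far are constant.

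On each current interval the next probe has fixed values $\tau$ and $\gamma$. Its answers for $\Delta$ and $2\Delta$ can differ only if $\gamma\ne0$ and
$$\Delta\le|a_i-\tau|/|\gamma|\le2\Delta$$
for some $i$. Apply the first paragraph to the sizes together with the $O(n)$ values $\tau$ from all current intervals. Since $\gamma$ has finitely many values, only $O(n)$ new cuts are needed in total. The number of probes is bounded, so the lemma follows. ∎

**Lemma 5** *Let $k\ge1$, let $\varepsilon=1/(2^k-1)$, and let $0<\delta\le\varepsilon/3$ be rational. There is a decoder of order $k$ whose list is a $(1+\delta)(1+\varepsilon+4\delta)$-list for every instance. Only values $1/2\le\Delta\le2\sum_ja_j$ are needed.*

The idea is as follows. Among any $k$ disjoint parts of an optimal solution, two subfamilies have costs within $\varepsilon\cdot OPT$ of each other. We try to replace either subfamily by unused items resembling the other. If this increases the size, the surplus pays for rounding. If neither replacement increases it much, we obtain an approximate linear relation between the sizes, and one part need not be named.

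**Proof.** All implied constants depend only on $k$ and $\delta$. Replace $M$ by $M-1/2$, which does not change the feasible sets. Fix consistent costs and an optimal set $X$ with $c(X)=1$. Items outside $X$ are called *omitted*. Put $V(j)=a(X_{\ge j})$, so that
$$r_jV(j)\le1.\tag{5}$$
An item is *heavy* if it costs more than $\varepsilon/2$, and *light* otherwise. By (5), a heavy item $j$ has $V(j)<2a_j/\varepsilon$.

**(a) Units.** Go through the heavy items $u\in X$ in order. Consider the omitted items before $u$ that have size in $[a_u/2,(1+\delta)a_u]$ and have not yet been assigned. If there are any, assign a largest one to $u$ as its *twin* $u'$. There are $O(1)$ twins. The pair $(\{u\},u')$ is a *simple unit*. Its *name* is $u$ and its *deficit* is $d=\max(0,a_u-a_{u'})$.

Call an omitted item $p$ *critical* if it is heavy and $a_p\le(1+\delta)V(p)$. For such $p$ let
$$A_p=\{x\in X:\ x>p,\ V(x)>\delta V(p)\}.$$
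Then $(1-\delta)V(p)\le a(A_p)\le V(p)$. Go through the critical items in order. Whenever $p$ is not a twin and $A_p$ is disjoint from the first components of all units so far, add the *block unit* $(A_p,p)$. Its name is $p$, and we define its deficit to be $d=a_p$.

The first components of the units are disjoint, and their second components are distinct. From the definitions and $(1+\delta)/(1-\delta)\le1+3\delta$, every unit $(A,p)$ satisfies
$$c_p\le(1+3\delta)c(A),\qquad c(A)>\varepsilon/4,\qquad a_p=\Theta(a(A)),\qquad d=O(a(A)).\tag{6}$$
It also satisfies $V(x)=\Theta(a(A))$ for all $x\in A$. In particular, there are $O(1)$ units.

An item is *marked* if it is critical or is an item of $X$ that has a twin. Marked items are heavy. Each has size $\Theta(a(A))$ for some unit $(A,p)$. This needs an argument only for a critical item $q$ whose set $A_q$ meets a first component $A$, say in $x$. In that case $a_q=\Theta(V(q))=\Theta(V(x))=\Theta(a(A))$.

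**(b) Anchors.** For a family $\mathcal P$ of units, let $c(\mathcal P)$ be the total cost of its first components. Examine the units in nondecreasing order of deficit. A unit becomes an *anchor* if, in the family consisting of it and the previous anchors, any two distinct subfamilies differ in cost by more than $\varepsilon$.

There are at most $k-1$ anchors, because $2^k$ numbers in $[0,1]$ cannot have all gaps greater than $1/(2^k-1)$. Their names form the tuple given to the decoder.

Let $U$ be any other unit. Take two subfamilies that prevented it from becoming an anchor, and remove their common part. Exactly one of them contains $U$. We obtain disjoint families $\mathcal P,\mathcal Q$ of earlier anchors with
$$|c(\mathcal P\cup\{U\})-c(\mathcal Q)|\le\varepsilon.\tag{7}$$
Let $D_U$ be the largest deficit in $\mathcal P\cup\mathcal Q$, or 0 if this family is empty. It is at most the deficit of $U$. Let $\tau_U$ be the total size of the names of the simple units in $\mathcal Q$, minus the corresponding total for $\mathcal P$. Given the tuple, $\tau_U$ has $O(1)$ possible values.

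**(c) The choice of $\Delta$.** We consider two ways of modifying $X$.

- An *addition* inserts a possibly empty set of omitted items of total cost at most $\varepsilon$.
- An *exchange* takes two disjoint families of units whose costs differ by at most $\varepsilon$. It removes the first components of one family and inserts the second components of the other.

The *gain* of a modification is the resulting increase in size. An exchange is *admissible* if its gain is at least $a_p/2$ for every block unit $(A,p)$ in either family.

Let $Y$ have the largest size among all results of an addition or an admissible exchange. It is feasible, and (6) gives $c(Y)\le1+\varepsilon+3\delta$. Let $\Delta$ be the power of two with
$$\Delta/2<a(Y)-M\le\Delta.$$
It lies in the stated range, and $0<a(X)-M\le\Delta$. By the choice of $Y$,
$$a(P)\le\Delta\quad\text{for every set $P$ of omitted items with }c(P)\le\varepsilon.\tag{8}$$
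Likewise, the gain of any exchange, admissible or not, is at most $\Delta$ plus half the largest deficit of a block unit involved.

Let $U=(A,p)$ be a unit that is not an anchor. Put $\beta=0$ if $U$ is simple and $\beta=a_p/2$ otherwise. The two exchanges provided by (7) have gains at least
$$\tau_U-a(A)-O(D_U)\qquad\text{and}\qquad a_p-\tau_U-O(D_U).$$
Here we use that a simple anchor involved has $a_{u'}\ge a_u-D_U$, and that both components of a block anchor involved have size $O(D_U)$. Each gain is at most $\Delta+D_U+\beta$. Hence, for a constant $C$,
$$a_p-\beta-C(D_U+\Delta)\le\tau_U\le a(A)+\beta+C(D_U+\Delta).\tag{9}$$
Together with (6), this implies
$$a(A)+\Delta=\Theta(|\tau_U|+D_U+\Delta).\tag{10}$$

**(d) The decoder.** We describe the run in which all guesses are right. In each case distinction the decoder guesses which case applies. Runs that meet an undefined operation or exceed the stated bounds are discarded.

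For a power of two $\lambda$, *class $\lambda$* consists of the items with size in $(\lambda/2,\lambda]$. The decoder performs one round for each $\lambda>\Delta$ whose class contains a marked item, in decreasing order. It then performs a last round with $\lambda=\Delta$. By (a), there are $O(1)$ rounds.

At the start of a round it knows the earlier values of $\lambda$ and a set $Z$ of items from their classes such that
$$|X\cap Z|=O(1),\qquad Z\text{ contains every marked item of size greater than }\lambda.\tag{11}$$
Initially $Z=\emptyset$.

We use the following observation. *If $u$ is known and $a_{u'}>\lambda$, then $a_{u'}$ can be guessed.* Indeed, $u'$ is heavy by (8), and $a_{u'}\le(1+\delta)a_u\le(1+\delta)V(u')$. So $u'$ is critical and lies in $Z$. Consider the items of $Z$ before $u$ with size at most $(1+\delta)a_u$. Those larger than $u'$ belong to $X$ or are twins, so there are only $O(1)$ of them.

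If $a_{u'}\le\lambda$, then $a_u\le2\lambda$ and the deficit is at most $\lambda$. Thus the decoder can learn the deficit of every anchor, except for simple anchors with $a_u\le2\lambda$ and deficit at most $\lambda$.

*Step 1 (omitted in the last round): find $\lambda$.* We have $\lambda=\Theta(a(A))$ for some unit $U=(A,p)$. Since $\lambda$ is a power of two, it suffices to know it within a constant factor. If $U$ is an anchor, the size of its name provides this. Otherwise $\lambda=\Theta(\max(|\tau_U|,D_U,\Delta))$ by (10).

- If the maximum is $|\tau_U|$, guess $\tau_U$.
- If it is $D_U$, then either this deficit is known, or it belongs to a simple anchor with $D_U\le a_u\le2\lambda$. In the latter case $\lambda=\Theta(a_u)$.
- If it is $\Delta$, guess $\lambda/\Delta$. Two probes with $\tau=0$ reveal class $\lambda$. The class is nonempty, and any of its items determines $\lambda$.

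*Step 2: estimate sizes.* For each $u\in X\cap Z$ the decoder finds $a_u$ within an error $O(\lambda)$. It does the same for $a_{u'}$ if there is a twin. By the observation, identifying $u$ is enough, since a size at most $\lambda$ may be estimated by 0.

The class of $u$ is among the earlier ones, so the decoder can guess a number $\omega$ with $a_u\le\omega\le(1+\delta)a_u$. Suppose that $\sigma\le a_u$ and that all omitted items before $u$ with size in $[\sigma,\omega]$ are twins. By (11), $u$ is then among the first $O(1)$ items of $Z$ with size in $[\sigma,\omega]$, and can be guessed from their list. We call such a $\sigma$ *separating*. There are four cases.

- *$u$ is the name of an anchor.* Then it is already known.

- *$u$ has no twin.* If $a_u\le2\lambda$, use the estimate 0. Otherwise $\sigma=2\omega/3$ is separating. For heavy $u$ this follows from the choice of the twins. For light $u$, an earlier omitted item with size in $[\sigma,\omega]$ would have cost at most $\varepsilon$ and size greater than $\Delta$, contrary to (8).

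- *$U=(\{u\},u')$ is not an anchor and has deficit $d\le\lambda$.* Then $D_U\le\lambda$ and $a_u\le a_{u'}+\lambda$. By (9), both sizes are $\tau_U+O(\lambda)$.

- *$U=(\{u\},u')$ is not an anchor and has deficit $d>\lambda$.* Put $\mu=\max(D_U,\lambda)\le d$. By (9), $a_{u'}\le\tau_U+2C\mu$ and $a_u\ge\tau_U-2C\mu$. The interval $(a_{u'},a_u]$ has length at least $\mu$, so it contains a number $\sigma=\tau_U+i\mu$ with $i$ an integer and $|i|\le2C+1$. This $\sigma$ is separating by the choice of $u'$. The decoder can list the required items, because either $\mu$ is known, or $\mu=\Delta$ and a probe suffices.

*Step 3: scan.* Let $R$ be $M$ minus the sum of the estimates of $a_u$ over $u\in X\cap Z$. Go through the items $j\notin Z$ in order. Whenever $a_j\le(1+\delta/2)R$, *accept* $j$ and subtract $a_j$ from $R$. This scan does not use $\Delta$.

Let $R_j$ be the value of $R$ on reaching position $j\le n+1$, and put $V^0(j)=a((X\setminus Z)_{\ge j})$. For a constant $C_1\ge1$ belonging to the round, $|R_1-V^0(1)|\le(C_1-1)\lambda$. Put $K=10C_1/\delta$.

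We claim that, as long as $R>K\lambda$, the scan accepts every item of $X\setminus Z$, and the omitted items it accepts have total size at most $\Delta$. Suppose this holds before position $j$, and $R_j>K\lambda$. Then
$$|R_j-V^0(j)|\le C_1\lambda\le\delta R_j/10.$$
Hence $V(j)\ge(1-\delta/10)R_j>9\lambda/\delta$, and (5) gives
$$r_j<\delta/(9\lambda).\tag{12}$$

If $j\in X\setminus Z$, then $a_j\le V^0(j)$, so $j$ is accepted. Now let $j$ be omitted and accepted. Then $a_j\le(1+\delta/2)R_j\le(1+\delta)V(j)$. If $j$ were heavy, it would be critical. It would then have size at most $\lambda$ by (11), and be light by (12). So $j$ is light, and $a_j\le\Delta$ by (8).

The accepted omitted items, including $j$, thus have total size at most $2\Delta\le2\lambda$. By (12) they cost less than $\delta$, and by (8) their total size is in fact at most $\Delta$. This proves the claim.

Let $b$ be the first position with $R_b\le K\lambda$. It exists because $V^0(n+1)=0$. We have $V^0(b)=O(\lambda)$, and by (12),
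$$\text{every item before $b$ of size at most $2\lambda$ is light.}\tag{13}$$

*Step 4 (omitted in the last round): enlarge $Z$.* Since $\lambda$ is known, so is $b$. Add to $Z$ all items of class $\lambda$ from position $b$ onwards. Only $O(1)$ of them belong to $X$, because $V^0(b)=O(\lambda)$. By (13), they include all marked items of the class. Thus (11) holds for the next round.

**(e) The output.** Consider the last round, where $\lambda=\Delta$. Call an item *tiny* if its size is at most $\Delta/4$. One probe identifies the tiny items.

Let $B$ be the set of non-tiny items accepted before $b$. Since $R_b\le K\Delta$, the scan accepts only $O(1)$ non-tiny items from $b$ onwards. The decoder obtains $B$ by guessing their number.

No item of $B$ was removed in passing from $X$ to $Y$. A removed item of a simple unit is marked, so by (11) and (13) it lies in $Z$ or does not precede $b$. A block unit $(A,p)$ involved in the exchange has $a_p\le2\Delta$ by admissibility. Hence $p\ge b$ by (13), and all of $A$ comes after $b$.

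Therefore $B\setminus Y$ consists of omitted items accepted before $b$, and
$$c(Y\cup B)\le1+\varepsilon+4\delta,\qquad a(Y\cup B)>M+\Delta/2.\tag{14}$$

Write $Y\cup B$ as a disjoint union $B\cup E\cup T$, where $T$ is its set of tiny items. Each item of $E$ is of one of the following kinds:

- an item of $X\cap Z$ or its twin, whose size was estimated in Step 2;
- an item of $(X\setminus Z)_{\ge b}$, a set of total size $O(\Delta)$;
- an item inserted by an addition, which inserts a total size of at most $\Delta$;
- the second component of a block unit in the exchange, or the twin of an item outside $Z$, in both cases of size at most $2\Delta$.

Thus $|E|=O(1)$, and each size in $E$ is within $O(\Delta)$ of a known number, possibly 0. Fix a constant $K'\ge4\max(|E|,1/\delta)$ and put $\eta=\Delta/K'$. For each $e\in E$, a guess and two probes give the list of all items with size in some interval $I_e$ of length $\eta$ that contains $a_e$.

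Process these lists in the order of the items $e$. From the list for $e$, choose the first non-tiny item $f(e)\notin B$ that has not yet been chosen. By induction $f(e)\le e$, because all earlier choices precede $e$ and so $e$ is still available. Moreover $|a_{f(e)}-a_e|\le\eta\le\delta a_e$, which gives $c_{f(e)}\le(1+\delta)c_e$. By (14) and $|E|\eta\le\Delta/4$, the set $G=B\cup f(E)$ satisfies
$$a(G)+a(T)>M+\Delta/4.$$

The decoder outputs $G\cup T'$, where $T'$ is the shortest initial segment of the tiny items that makes this set feasible. Either $T'$ is empty or $a(G)+a(T')<M+\Delta/4$. In both cases $a(T')\le a(T)$. Since $T'$ is an initial segment, it follows that $c(T')\le c(T)$. Hence
$$c(G\cup T')\le c(B)+(1+\delta)c(E)+c(T)\le(1+\delta)(1+\varepsilon+4\delta).\qquad∎$$

**Proof of the Theorem.** By Lemma 1, the at most $n$ candidates of $GR(\emptyset)$ form a 2-list. Lemma 3 with $k=0$ then gives (a). Part (b) follows from Lemma 2 and from (4) with $k=1$.

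For (c), the lower bound is (4) with $k-1$ in place of $k$. For the upper bound, note that $\rho>\rho_k=1+\varepsilon$. Choose $\delta$ in Lemma 5 so that $(1+\delta)(1+\varepsilon+4\delta)\le\rho$, and apply Lemma 4. For fixed $\rho$ there are polynomially many tuples, guesses and relevant values of $\Delta$, so the list can be generated in polynomial time. ∎

The instances of Lemma 3 have sizes exponential in $n$. This is unavoidable for the full lower bound: counting the values of $\Delta$ in Lemma 5 directly shows that, for fixed $\rho>\rho_k$, every instance has a $\rho$-list of length $O(n^{k-1}\log(2\sum_ja_j))$.

The constants in Lemma 5 are very large, so among the new constructions only $NGR$ is meant for practical use. It remains open whether $O(n^k)$ candidates suffice for the ratio $\rho_k$ itself when $k\ge3$, as they do for $k=1$ and $k=2$.
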